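\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}_r}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Expected Supremum Representation for a Class of Single Boundary Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alvarez and Matom\"aki that expresses the value of a single boundary stopping problem for a linear diffusion as an expected supremum. The theorem concerns nondecreasing, piecewise smooth payoffs $g$ that are negligible at the upper boundary relative to the increasing fundamental solution $\psi$, and for which $g-\psi g'/\psi'$ is nonpositive below a threshold and positive and nondecreasing above it. We bound the payoff by a constant plus a multiple of $\psi$, both chosen according to the initial state. This one inequality removes the need to prove that the candidate value is excessive. The only probabilistic inputs are Dynkin's formula and the Laplace transform of a first passage time.
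\end{abstract}

\section{Introduction}

For a linear diffusion $X$, the expected discount factor at the first passage above a level equals the probability that the running maximum reaches this level before an independent exponential time $T$. The value of a threshold rule can therefore often be written as the mean of a function of the maximum. Alvarez and Matom\"aki \cite{AM} used this to represent the value $V$ of a discounted stopping problem with payoff $g$ as
\begin{equation}\label{intro}
V(x)=\E_x\Big[\sup_{0\le t\le T}\hat f^+(X_t)\Big],\qquad \hat f=g-\psi\frac{g'}{\psi'},
\end{equation}
where $\psi$ is the increasing fundamental solution. Their main theorem \cite[Theorem 3.7]{AM} gives \eqref{intro} when $g$ is nondecreasing and piecewise smooth, $g/\psi$ vanishes at the upper boundary, and $\hat f$ is nonpositive below a threshold and positive and nondecreasing above it. The purpose of this study is to prove that theorem, at full strength, by a simpler argument.

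Solutions of stopping problems in terms of maxima go back to Darling, Liggett and Taylor \cite{DLT}, and general theories were developed by Bank and F\"ollmer \cite{BF} and by El Karoui and Meziou \cite{EM}. Bank and Baumgarten \cite{BB} obtained $\hat f$ as a stopping signal and related its monotonicity to a generalized concavity of the payoff. The proof in \cite{AM} rests on the result of F\"ollmer and Knispel \cite{FK06,FK07} that the expected supremum of a nonnegative upper semicontinuous function is excessive. So does the verification theorem of Christensen, Salminen and Ta \cite{CST}, which is the closest earlier result. These proofs turn the right side of \eqref{intro} into a supermartingale that dominates the discounted payoff.

We instead fix the initial state $x$ and show, by integrating a pointwise inequality, that $g\le k+c\psi$ for two constants $k,c\ge0$. No stopping rule can then earn more than $k+c\psi(x)$. The constants are such that this number is both the value of the threshold rule and the expected supremum, which proves the theorem.

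The ingredients have precedents. Bounding a payoff by a multiple of $\psi$, which is the case $k=0$, is the method of Beibel and Lerche \cite{BL}. Majorants adapted to one initial state are used by Christensen \cite{C}. Above the threshold, our majorant is a tangent line in the coordinate $\psi$. Such tangents underlie the treatment of concave functions of local martingales through Az\'ema--Yor martingales in \cite[Section 5]{EM} and \cite{CEO}, and the integral that we use for the slope appears in \cite[Theorem 4]{Bal}. The pointwise inequality is the one behind the Rockafellar--Uryasev formula for conditional value at risk \cite{RU}. Finally, \cite[Proposition 4.1]{AM} deduces a tangency property of this kind from the representation. Our contribution is to obtain the bound first, in one step, and to observe that the whole theorem follows from it.

Section two describes the diffusion and the two standard facts that we need. Section three contains the theorem and its proof. Section four, which the main proof does not use, treats the companion Theorems 3.6 and 3.9 of \cite{AM}. The second of these is proved in an amended form, since it fails as printed. Section five concludes.

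\section{Problem Formulation}

\subsection{Underlying dynamics}

As in \cite{AM}, let $X$ be a regular diffusion on $\I=(a,b)$ with generator
\[
\mathcal A=\tfrac12\sigma^2(x)\frac{d^2}{dx^2}+\mu(x)\frac{d}{dx},
\]
where $\mu$ and $\sigma>0$ are continuous. The process is killed if and when it reaches an endpoint, and never inside $\I$. Its lifetime is $\xi\le\infty$, and every function of $X_t$ is set to zero for $t\ge\xi$. We fix $r>0$, write $\G=\mathcal A-r$, and let $T$ be exponential with rate $r$ and independent of $X$. Put
\[
M_t=\sup\{X_s:s\le t,\ s<\xi\},\qquad \tau_y=\inf\{t<\xi:X_t\ge y\},
\]
with $\inf\emptyset=\infty$. The increasing fundamental solution $\psi\in C^2(\I)$ of $\G u=0$ satisfies $\psi>0$, $\psi'>0$ and
\begin{equation}\label{laplace}
\E_x\big[e^{-r\tau_y}\big]=\frac{\psi(x)}{\psi(y)},\qquad a<x\le y<b;
\end{equation}
see \cite[pp.~18--19]{BS}.

\subsection{The Stopping Problem and an Auxiliary Result}

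For a continuous payoff $g:\I\to\R$, the value of the stopping problem is
\[
V(x)=\sup_\tau\E_x\big[e^{-r\tau}g(X_\tau)\big],
\]
where $\tau$ ranges over all stopping times. By \eqref{laplace}, the rule $\tau_y$ earns
\begin{equation}\label{Vy}
V_y(x):=\E_x\big[e^{-r\tau_y}g(X_{\tau_y})\big]=\psi(x)\frac{g(x\vee y)}{\psi(x\vee y)}.
\end{equation}
We need two further facts about $X$. Both are standard, and neither involves the payoff.

\begin{lemma}\label{aux}
(A) If $u\in C^2(\I)$ is nonnegative and $\G u=0$, then $\E_x[e^{-r\tau}u(X_\tau)]\le u(x)$ for every stopping time $\tau$.

\noindent(B) We have $\p_x[M_T\ge y]=\psi(x)/\psi(y)$ for $x\le y<b$. On $\{M_T<b\}$ the supremum defining $M_T$ is attained.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Representation as Expected Supremum}

\subsection{Setting and Assumptions}

Let $g$ be locally absolutely continuous, fix a Borel version of $g'$, and define
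\[
\hat f=g-\psi\frac{g'}{\psi'},\qquad J_y(x)=\E_x\big[\hat f(M_T)\one_{[y,b)}(M_T)\big].
\]
We work under two conditions.
\begin{itemize}
\item[(H1)] For some $y^*\in\I$, the function $\hat f$ is nonpositive on $(a,y^*)$, and nonnegative and nondecreasing on $[y^*,b)$.
\item[(H2)] $g(x)/\psi(x)\to0$ and $\psi(x)\to\infty$ as $x\uparrow b$.
\end{itemize}

These conditions follow from the hypotheses of \cite[Theorem 3.7]{AM}. There $g$ is continuous, piecewise $C^2$ and nondecreasing, $g/\psi\to0$ at $b$, and $\E_x[\sup_t e^{-rt}g(X_t)]<\infty$. Moreover, $\hat f(x\pm)\le0$ for $x<y^*$ and $\hat f(x\pm)>0$ for $x>y^*$, while on $[y^*,b)$ the function $\hat f$ is nondecreasing and $g'$ is lower semicontinuous. The last two requirements make $\hat f$ right-continuous on $[y^*,b)$, so $g'$ is the right derivative there, and (H1) holds for that version. Since $g\ge\hat f>0$ on $(y^*,b)$ and $g$ is nondecreasing, $g/\psi\to0$ forces $\psi\to\infty$, which gives (H2).

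\subsection{The Representation Theorem}

The following statement therefore contains \cite[Theorem 3.7]{AM}.

\begin{theorem}\label{main}
Let $g$ be locally absolutely continuous and assume (H1) and (H2). Then $\tau_{y^*}$ is optimal, and for all $x\in\I$
\begin{equation}\label{rep}
V(x)=V_{y^*}(x)=J_{y^*}(x)=\E_x\Big[\sup_{0\le t\le T}\hat f(X_t)\one_{[y^*,b)}(X_t)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Put $f=\hat f\one_{[y^*,b)}$ and $\nu(dz)=\psi'(z)\psi(z)^{-2}dz$. By (H1), $f$ is nonnegative and nondecreasing, and $\hat f\le f$. Integrating $-d(1/\psi)=d\nu$ and $-d(g/\psi)=\hat f\,d\nu$ and using (H2), we get
\begin{equation}\label{mean}
1=\psi(v)\int_v^b d\nu,\qquad g(v)=\psi(v)\int_v^b\hat f\,d\nu,\qquad v\in\I.
\end{equation}
The last integral converges absolutely because $\hat f\ge0$ near $b$.

Fix $x$, and set $k=f(x)$ and $c=\int_x^b(f-k)\,d\nu$. Both are finite and nonnegative. By monotonicity of $f$ we have $\hat f\le k+(f-k)\one_{(x,b)}$ on $\I$, and the last term is nonnegative. Inserting this in \eqref{mean} gives
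\begin{equation}\label{bound}
g(v)\le k+c\,\psi(v)\qquad\text{for all }v\in\I.
\end{equation}
Lemma \ref{aux}(A) with $u=\psi$ and the inequality $e^{-r\tau}\le1$, followed by \eqref{mean} and \eqref{Vy}, now yield
\begin{equation}\label{chain}
V(x)\le k+c\,\psi(x)=\psi(x)\int_x^b f\,d\nu=\psi(x)\frac{g(x\vee y^*)}{\psi(x\vee y^*)}=V_{y^*}(x)\le V(x).
\end{equation}
Hence all these quantities are equal. By Lemma \ref{aux}(B) and \eqref{mean}, the law of $M_T$ under $\p_x$ is $\psi(x)\nu$ on $(x,b)$, so the third quantity is $\E_x[f(M_T)]=J_{y^*}(x)$. Finally, $f(M_T)=\sup_{t\le T}f(X_t)$ almost surely, since $f$ is nonnegative and nondecreasing and $M_T$ is attained.
\end{proof}

The formula for $g$ in \eqref{mean} and the law of $M_T$ are also used in \cite{AM}. The saving is in the upper bound for $V$. In \cite{AM} that bound requires locating the maximum of $g/\psi$, checking that $f$ is upper semicontinuous, invoking the F\"ollmer--Knispel result, and using the principle that an excessive majorant of $g$ dominates $V$. The last two steps are written out in \cite[Section 2.1]{CST}. They involve conditioning the future supremum on the past, a limit as $t\downarrow0$, the path regularity of excessive functions, and optional sampling for the resulting supermartingale. Here they are replaced by \eqref{bound} and Dynkin's formula for the smooth function $\psi$. We prove no excessivity or concavity property of the candidate value, and we do not use the characterization of $V$ as a least concave majorant \cite{DK}. Kinks of $g$ need no attention, and one computation covers both the stopping region and the continuation region.

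The bound \eqref{bound} says that $k$ units of cash and $c$ claims paying $\psi(X_\tau)$ cover the payoff whenever it is exercised. As an example, take a geometric Brownian motion with $\psi(v)=v^2$, and let $g(v)=v-1$. Then $\hat f(v)=v/2-1$ and $y^*=2$. For $x\ge2$ we find $k=x/2-1$ and $c=1/(2x)$, so that \eqref{bound} is the inequality $2xv\le x^2+v^2$.

\section{Extensions and Illustrations}

In this section we adopt the regularity assumed in \cite{AM}. The payoff $g$ is continuous, and $\{g>0\}=(x_g,b)$ for some $x_g\in\I$. It is $C^2$ outside a finite set $\mathcal P$, at whose points $g'$ and $g''$ have finite one-sided limits. We take $g'$ and $\G g$ to be right-continuous.

Let $S'(x)=\exp(-\int^x2\mu/\sigma^2)$ and $m'=2/(\sigma^2S')$ be the scale and speed densities. Let $\varphi>0$ be the decreasing fundamental solution, so that $\psi'\varphi-\varphi'\psi=BS'$ for a constant $B>0$. Put
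\[
q=\frac{\psi'}{S'},\qquad L=\frac{g\psi'-g'\psi}{S'}=q\hat f .
\]
The identity $(u'/S')'=m'\mathcal Au$ gives $q'=r\psi m'$ and, for $y<x$,
\begin{equation}\label{L}
L(x)=L(y)-\int_y^x(\G g)(z)\psi(z)m'(z)\,dz+\sum_{p\in\mathcal P\cap(y,x]}\frac{\psi(p)}{S'(p)}\big(g'(p-)-g'(p+)\big).
\end{equation}

\subsection{Nonmonotone Representing Functions}

If only the sign of $\G g$ is controlled, the first two equalities of \eqref{rep} can still be obtained. This is the content of Lemma 3.2 and Theorem 3.6 of \cite{AM}, which are proved there through the Martin representation. It suffices to replace the constant in \eqref{bound} by a multiple of $\varphi$. The argument then becomes an instance of the harmonic function technique of \cite{BL,CI}.

\begin{proposition}\label{nonmon}
Let $g$ have the regularity stated above. Assume that $y^*\in\I$ maximizes $g/\psi$, that $\G g\le0$ on $(y^*,b)$, and that $g'(p+)\le g'(p-)$ for $p\in\mathcal P\cap(y^*,b)$. Then $V=V_{y^*}$. If in addition $g/\psi\to0$ at $b$, then $V=J_{y^*}$.
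\end{proposition}

\begin{proof}
Since $(g/\psi)'=-LS'/\psi^2$, we have $L(y^*)\ge0$. By \eqref{L}, $L$ is nondecreasing on $[y^*,b)$. Fix $x$, and let $k=0$ if $x\le y^*$ and $k=L(x)/B\ge0$ otherwise.

The ratio $(g-k\varphi)/\psi$ attains its maximum $c$ at $x\vee y^*$. For $x\le y^*$ this is assumed. For $x>y^*$ the ratio has derivative $(L(x)-L)S'/\psi^2$, so on $[y^*,b)$ it is largest at $x$, while on $(a,y^*]$ both $g/\psi$ and $-k\varphi/\psi$ are largest at $y^*$.

Thus $u=k\varphi+c\psi$ satisfies $u\ge g$ and $u(x)=V_{y^*}(x)$. It is positive, because $u/\psi$ is nonincreasing and is positive near $b$. Lemma \ref{aux}(A) gives $V(x)\le V_{y^*}(x)$, and hence equality.

If $g/\psi\to0$ at $b$, the second identity in \eqref{mean} holds, since $\hat f=L/q\ge0$ on $[y^*,b)$. Lemma \ref{aux}(B) then gives $J_{y^*}(x)=\psi(x)\int_{x\vee y^*}^b\hat f\,d\nu=V_{y^*}(x)$.
\end{proof}

\subsection{Sufficient Conditions and Smooth Fit}

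Theorem 3.9 of \cite{AM} applies the main theorem under two criteria for the monotonicity of $\hat f$. We prove the following amended version and explain the amendments afterwards.

\begin{corollary}\label{cor}
Let $g$ have the regularity stated above and be nondecreasing, with $g/\psi\to0$ at $b$. Let $y^*=\inf\{x:\hat f(x)>0\}\in\I$, and assume one of the following.
\begin{itemize}
\item[(A)] On $[y^*,b)$, $g$ is concave and $\psi$ is convex.
\item[(B)] On $[y^*,b)$, $\G g$ is nonpositive and nonincreasing. At every $p\ge y^*$ where $g'$ jumps, $g'(p+)<g'(p-)$ and $r\hat f(p)\le-(\G g)(p)$.
\end{itemize}
Then \eqref{rep} holds, and $V(x)=\psi(x)\sup_{y\ge x}g(y)/\psi(y)$. Moreover $\hat f(y^*)\ge0$, with equality if and only if $V$ is differentiable at $y^*$. Equality holds whenever $y^*\notin\mathcal P$.
\end{corollary}

\begin{proof}
By the definition of $y^*$ and right-continuity, $\hat f\le0$ on $(a,y^*)$ and $\hat f(y^*)\ge0$, with equality if $g'$ is continuous at $y^*$. We show that $\hat f$ is nondecreasing on $[y^*,b)$.

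Under (A), $g'/\psi'$ is nonincreasing there, and $d\hat f=-\psi\,d(g'/\psi')\ge0$ in the Stieltjes sense.

Under (B), put $h=-\G g$ and $D=qh-rL=q(h-r\hat f)$, and split $[y^*,b)$ into half-open intervals at the jumps of $g'$. At each left endpoint $D\ge0$, either by assumption or because $\hat f(y^*)=0$. Inside each interval $r\,dL=h\,dq$ by \eqref{L}, so $dD=q\,dh\ge0$. Hence $D\ge0$, and $\hat f'=\psi m'D/q^2\ge0$ outside $\mathcal P$. The jumps of $\hat f$ are upward, so $\hat f$ is nondecreasing.

Thus (H1) holds. So does (H2), because $g$ is nondecreasing and positive near $b$. Theorem \ref{main} gives \eqref{rep}. The remaining claims follow from $-d(g/\psi)=\hat f\,d\nu$ and from
\[
V'(y^*-)-V'(y^*+)=\frac{\psi'(y^*)}{\psi(y^*)}\hat f(y^*).\qedhere
\]
\end{proof}

Taking $y=y^*$ in \eqref{L} and dividing by $q(x)$ gives the integral formula for $\hat f$ in \cite[Theorem 3.9]{AM}. The sum over $\mathcal P$ is omitted there, and is needed if $g$ has kinks above $y^*$.

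\subsection{Three Brownian Examples}

Corollary \ref{cor} is narrower than \cite[Theorem 3.9]{AM} as printed. Each of the following examples satisfies the printed hypotheses and violates a printed conclusion. None of them affects \cite[Theorem 3.7]{AM}. Throughout, $X$ is a standard Brownian motion and $r=1/2$.

First, the printed statement does not repeat the assumptions that $g$ is nondecreasing and $g/\psi\to0$, although its proof invokes Theorem 3.7. Let $\I=(0,3)$ and $g(x)=x-1$. Then $\psi=\sinh$, condition (A) holds, and $\hat f(x)=x-1-\tanh x$ increases from $-1$ to $2-\tanh3$. For $x$ near $3$ the expected supremum is at most $2-\tanh3<g(x)\le V(x)$. The limiting condition therefore cannot be left out.

Second, the printed condition (B) does not contain the inequality $r\hat f(p)\le-(\G g)(p)$ at kinks. Let $\I=\R$, so that $\psi(x)=e^x$ and $\hat f=g-g'$, and take
\[
g(x)=\begin{cases}
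\cosh x+2\sinh x,&x\le0,\\
\cosh x,&0\le x\le1,\\
e-e^{1-x}\sinh1,&x\ge1.
\end{cases}
\]
This payoff is nondecreasing and bounded above, and $g'$ jumps only at $0$, downward. The function $\G g$ equals $0$ below $1$ and $-e/2$ above $1$. The ratio $g/\psi$ increases up to $y^*=0$ and decreases afterwards. Proposition \ref{nonmon} gives $V=J_0$. However, $\hat f(x)=e^{-x}$ on $[0,1]$, so under $\p_0$ we have $\hat f(X_0)>\hat f(M_T)$ on the event $\{0<M_T<1\}$, which has positive probability. The expected supremum thus strictly exceeds $V(0)$.

Third, the printed statement asserts that $\hat f(y^*)>0$ whenever $y^*\in\mathcal P$. For $\I=\R$ and $g(x)=\min(2x-1,x)$ we have $\hat f(x)=2x-3$ for $x<1$ and $\hat f(x)=x-1$ for $x\ge1$. Here $y^*=1$ is a kink of $g$, and yet $\hat f(y^*)=0$.

\section{Conclusions}

Under (H1) and (H2), the expected supremum representation follows from one integration and the pointwise bound $g\le k+c\psi$. Because the bound may depend on the initial state, arbitrary stopping times have to be controlled only for constants and for $\psi$. The proof uses the explicit law of the maximum and so is tied to the single boundary setting. It does not replace the general results of \cite{CST,EM}, which also cover processes with upward jumps. It would be of interest to know whether two-boundary representations can be derived as directly.

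\appendix

\section{Proof of Lemma \ref{aux}}\label{app}

\begin{proof}
(A) Choose $a<a_n<x<b_n<b$ with $a_n\downarrow a$ and $b_n\uparrow b$, and let $\eta_n=n\wedge\inf\{t:X_t\notin(a_n,b_n)\}$. Dynkin's formula and $u\ge0$ give
\[
u(x)=\E_x\big[e^{-r(\tau\wedge\eta_n)}u(X_{\tau\wedge\eta_n})\big]\ge\E_x\big[e^{-r\tau}u(X_\tau);\ \tau\le\eta_n\big].
\]
The events $\{\tau\le\eta_n\}$ increase to $\{\tau<\xi\}$, and monotone convergence proves the claim.

(B) The path is continuous on $[0,\xi)$ and tends to an endpoint of $\I$ if $\xi<\infty$. If $M_T<b$, then either $T<\xi$ or that endpoint is $a$, and in both cases the supremum is attained. Consequently $\{M_T\ge y\}=\{\tau_y\le T\}$ for $y<b$. By the independence of $T$ and \eqref{laplace}, this event has probability $\E_x[e^{-r\tau_y}]=\psi(x)/\psi(y)$ when $y\ge x$.
\end{proof}

\end{document}
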